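# Tight Bounds on the Number of Time Scales in Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-time-scale stochastic approximation (SA) solves two coupled equations from noisy samples by giving one variable much smaller steps than the other. For linear equations it converges without tuning, but its optimal rate requires a problem-dependent step size. Averaging removes this requirement by adding a third time scale. Several recent algorithms instead use auxiliary variables and a single time scale, again with problem-dependent constants. We ask how many time scales a tuning-free algorithm must have.

We answer this for linear algorithms with prescribed coefficients and black-box access to the equations, allowing any number of auxiliary variables and queries. Under the standard Hurwitz conditions, two time scales are necessary and sufficient for convergence, and three are necessary and sufficient for mean squared error $\mathcal O(1/k)$. For any number of nested equations and any dependency graph, the two numbers are $h$ and $h+1$, where $h$ is the height of the elimination tree. The lower bounds hold even when a bound on the norm of the problem is known. Finally, no number of time scales covers both the problems solved by untuned single-time-scale SA and those solved by two-time-scale SA.

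## 1 Introduction

Linear two-time-scale SA [4, 14] solves a block system $Az=b$, with $z=(x,y)$, through the recursion

$$
\begin{aligned}
x_{k+1}&=x_k+\alpha_k\big(b_1(O_k)-A_{11}(O_k)x_k-A_{12}(O_k)y_k\big),\\
y_{k+1}&=y_k+\beta_k\big(b_2(O_k)-A_{21}(O_k)x_k-A_{22}(O_k)y_k\big).
\end{aligned}\tag{1}
$$

Here $O_k$ is a Markov chain and $\beta_k/\alpha_k\to0$. We list the fast variable first, and we call a matrix $M$ *positive stable* if $-M$ is Hurwitz.

Haque, Khodadadian and Maguluri [12] compare three classes of problems. In $\mathcal C$, the matrix $A$ is positive stable, so equal step sizes work. In $\mathcal D$, both $A_{11}$ and $\Delta=A_{22}-A_{21}A_{11}^{-1}A_{12}$ are positive stable. In $\mathcal B\supsetneq\mathcal C\cup\mathcal D$, some constant ratio $\alpha_k/\beta_k$ works. They argue that the merit of separated time scales is convergence on all of $\mathcal D$ without knowledge of that ratio. Their tight $\mathcal O(1/k)$ bound, however, needs $\beta_k\sim\beta/k$ with $\Delta-I/(2\beta)$ positive stable. They remark that the usual remedy, averaging, adds a third time scale.

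These observations concern the recursion (1). An algorithm with momentum, extrapolation or further auxiliary variables might be tuning-free with fewer time scales. We show that this is impossible. Our contributions are the following.

1. **Exact Number of Time Scales:** For nested equations with dependency graph $G$, tuning-free convergence needs exactly $h(G)$ time scales, where $h(G)$ is the height of the elimination tree.
2. **Price of the Optimal Rate:** A tuning-free $\mathcal O(1/k)$ rate needs exactly one more. In particular, the third time scale mentioned in [12] cannot be avoided.
3. **Single-Time-Scale vs Two-Time-Scale Problems:** No number of time scales is enough for $\mathcal C\cup\mathcal D$. We also separate $\mathcal C$ from $\mathcal D$ for linear methods with unlimited memory and arbitrary time-varying coefficients.

| Class of problems | Convergence | Rate $\mathcal O(1/k)$ |
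|---|---|---|
| One equation | 1 | 2 |
| $\mathcal D$ | 2 | 3 |
| $m$ fully coupled nested equations | $m$ | $m+1$ |
| Nested equations with graph $G$ | $h(G)$ | $h(G)+1$ |
| $\mathcal C\cup\mathcal D$, and hence $\mathcal B$ | impossible | impossible |

*Table 1: The least number of time scales of a tuning-free scheme.*

Section 2 discusses earlier work, and Section 3 defines the problems and algorithms. Section 4 states the results, Section 5 explains the main idea, and Section 6 lists open questions. Complete proofs are in the appendices.

## 2 Related Work

**Several Time Scales:** The convergence and asymptotic covariance of (1) were established in [4, 14], and tight finite-time bounds under Markovian noise in [12]. Polyak–Ruppert averaging [18] was extended to two time scales in [16], with nonasymptotic bounds in [15]. Convergence with any number of time scales was proved in [7]. Our upper bounds follow this line of work and are included to show that the lower bounds are exact.

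**Removing Time-Scale Separation:** The works [20, 8, 22] obtain $\mathcal O(1/k)$ rates for strongly monotone nested equations with proportional step sizes. The algorithms of [8, 22] use auxiliary averages of the operators. In each case the step-size constants depend on the problem. Our results show that no linear black-box redesign on one time scale removes this dependence.

**Lower Bounds:** Lower bounds for two-time-scale methods, such as [11, 10], concern a prescribed recursion. Our class of algorithms is modelled on the linear iterative and oblivious methods of [1, 2]. Complex-analytic lower bounds for such methods in games appear in [3]. Those results bound rates in terms of condition numbers or spectral regions. Two qualitative relatives of our theorem are the impossibility theorem for uncoupled game dynamics [13], and the theorem that inverting a generic noncommutative $m\times m$ matrix takes $m$ nested inversions [19]. We know of no earlier lower bound on the number of time scales for a class of algorithms.

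**Tools:** Elimination trees of unsymmetric patterns are developed in [9]. Step 3 in the proof of Lemma 4 adapts an idea from the theory of polynomials with the half-plane property [6, 5]. Theorem 2 uses the classical fact that polynomial iterations stagnate when the spectrum surrounds the origin [17]. Its new ingredient is an embedding of this obstruction among stable problems.

## 3 Problem Formulation

### 3.1 Problems

Let $A=(A_{ij})_{i,j\le m}$ have blocks $A_{ij}\in\mathbb R^{d_i\times d_j}$. Its *pivots* are the successive Schur complements

$$\Delta_1=A_{11},\qquad \Delta_j=A_{jj}-A_{j,<j}\,A_{<j,<j}^{-1}\,A_{<j,j}.$$

A block matrix is *nested stable* if all its pivots are positive stable. Such a matrix is invertible, and we write $z^*=A^{-1}b$.

Let $G$ be a directed graph on $\{1,\dots,m\}$ containing all loops. The matrix $A$ has *pattern* $G$ if $A_{ij}=0$ whenever $(i,j)$ is not an edge. For $0<R\le\infty$, let $\mathcal D_G(R)$ be the set of nested stable matrices with pattern $G$ and operator norm $\|A\|<R$, over all block dimensions.

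**Assumption 1.** The chain $\{O_k\}$ is finite, irreducible and aperiodic, with transition operator $P$. The stationary means of $A(O_k)$ and $b(O_k)$ are $A$ and $b$.

A problem is *noise-free* if $A(\cdot)$ and $b(\cdot)$ are constant.

### 3.2 Algorithms

The memory $w$ of an algorithm is a finite list of vectors, each of one of the dimensions $d_j$. It is divided into $r$ nonempty *levels*. A *scheme with $r$ time scales* is a recursion

$$
w_{k+1}=w_k+\Gamma_k\Big(B_k\big(A(O_k)\big)\,b(O_k)-L_k\big(A(O_k)\big)\,w_k\Big),\qquad z_k=Cw_k,\tag{2}
$$

that satisfies the two assumptions below. Here $\Gamma_k=\operatorname{diag}(\gamma^1_kI,\dots,\gamma^r_kI)$ gives each level its step size. The entries of the arrays $L_k$ and $B_k$ are real polynomials in the noncommuting blocks $A_{ij}$, and $C$ is an array of real scalars. All of these are fixed in advance and do not depend on the block dimensions.

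Polynomials arise when an algorithm evaluates the equations at linear combinations of its stored vectors and of earlier answers. Transposes are not available from such queries.

**Assumption 2.** The step sizes are positive, $\gamma^1_k\to0$, $\gamma_k^{\ell+1}/\gamma_k^\ell\to0$ for $\ell<r$, and $\sum_k\gamma^r_k=\infty$. The polynomials in $L_k$ and $B_k$ have bounded degree and convergent coefficients. Their limits are denoted $L$ and $B$.

**Assumption 3.** For at least one $A^\circ\in\mathbb R^{m\times m}$ with pattern $G$, the matrix $L(A^\circ)$ is nested stable with respect to the $r$ levels.

Assumption 3 asks that the scheme meet the standard hypothesis of $r$-time-scale SA on a single instance with scalar blocks. Without it, counting levels would be meaningless: one could write (1) with $r=1$ by hiding the factor $\beta_k/\alpha_k$ in $L_k$.

The recursion (1), its alternating and extragradient versions, and its Polyak–Ruppert average are all schemes, with $A^\circ=I$. So is the operator-averaging algorithm of [8], which has $r=1$.

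**Definition 1.** A scheme *solves* a problem if, from every starting time $n$ and every initial memory $w_n$,

$$\sup_k\mathbb E\|w_k\|^2<\infty\qquad\text{and}\qquad\mathbb E\|z_k-z^*\|^2\to0 .$$

It is *tuning-free* on a class of matrices if it solves every problem whose mean matrix is in the class.

## 4 Main Results

We first define the graph parameter that determines the answer.

**Definition 2.** Let $K_j$ be the strongly connected component of $j$ in the subgraph of $G$ induced by $\{1,\dots,j\}$. With $\max\varnothing=0$, set

$$h(j)=1+\max\{h(i):i\in K_j\setminus\{j\}\},\qquad h(G)=\max_jh(j).$$

This is the height of the elimination tree (or forest) of $G$, counted in vertices.

**Theorem 1.** *Fix $G$ and $0<R\le\infty$, and let $h=h(G)$.*

*(a) Every scheme with fewer than $h$ time scales fails to solve some noise-free problem with $A\in\mathcal D_G(R)$.*

*(b) If a scheme with $h$ time scales is tuning-free on $\mathcal D_G(R)$, then for some problem in this class and some initialization,*

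$$\limsup_{k\to\infty}\;k\,\mathbb E\|z_k-z^*\|^2=\infty .$$

*(c) Let $\frac12<\xi_1<\dots<\xi_h\le\frac23$. The $h$-time-scale scheme*

$$z_{k+1}=z_k+\Gamma_k\big(b(O_k)-A(O_k)z_k\big),\tag{3}$$

*in which block $j$ has step size $k^{-\xi_{h(j)}}$, is tuning-free on $\mathcal D_G(\infty)$. Adding the level $\bar z_{k+1}=\bar z_k+(z_k-\bar z_k)/k$ gives a tuning-free scheme with $h+1$ time scales and*

$$\mathbb E\big[(\bar z_k-z^*)(\bar z_k-z^*)^\top\big]=\frac1kA^{-1}\Sigma A^{-\top}+\mathcal O\big(k^{-1/2-\xi_1}\big).$$

*Here $\Sigma$ is the asymptotic covariance of the sequence $\tilde b(O_k)=b(O_k)-A(O_k)z^*$.*

The counterexamples in (a) and (b) have $2\times2$ blocks, and each pivot has a positive definite symmetric part. They therefore satisfy the strong monotonicity assumptions used in nonlinear SA. Taking $G$ to be the complete graph on two vertices gives the answer for the setting of [12].

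**Corollary 1.** *On $\mathcal D$, tuning-free convergence requires exactly two time scales, and a tuning-free $\mathcal O(1/k)$ rate requires exactly three.*

**How the rate fails:** The proof of (b) gives a dichotomy. If $\sum_{t<k}\gamma^r_t=\mathcal O(\log k)$, then for every $\theta>0$ there is a noise-free problem on which the error is not $\mathcal O(k^{-\theta})$. Otherwise, bounded i.i.d. additive noise already prevents the rate $1/k$.

**Dependence on the graph:** The complete graph has $h=m$, and a graph whose only cycles are loops has $h=1$. For a third example, couple one central variable in both directions to $n$ others that do not interact. Then $h=2$ if the central variable comes last in the nesting order, and $h=n+1$ if it comes first.

**Discussion of the model:** The restriction to black-box access is necessary. With transposes, the recursion behind GTD [21] has mean matrix $\begin{pmatrix}I&A\\-A^\top&0\end{pmatrix}$, which is positive stable for every invertible $A$. One time scale then suffices. Some restriction on dimension dependence is also necessary, since $\dim z+1$ queries reveal the whole matrix. Algorithms that adapt their coefficients to the data are outside the model.

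### 4.1 Single-Time-Scale vs Two-Time-Scale Problems

Let $m=2$ with all couplings allowed. Write $\mathcal C(R)$ and $\mathcal D(R)$ for the matrices of norm less than $R$ in $\mathcal C$ and $\mathcal D$.

For noise-free problems, a *polynomial method* is any sequence $z_k=Q_k(A)b$, where $Q_k$ is an array of real polynomials of degree $\mathcal O(k)$ in the blocks of $A$. This covers every linear black-box algorithm that starts from zero and makes a bounded number of queries per iteration. Its memory may grow, and its coefficients may vary arbitrarily with time.

**Theorem 2.** *Let $0<R<\infty$.*

*(a) Some polynomial method converges geometrically on every problem in $\mathcal C(R)$. No polynomial method does so on $\mathcal D(R)$. In both statements the rate may depend on the problem.*

*(b) There are a compact set $\mathcal K\subset\mathcal C(R)\cup\mathcal D(R)$ and a unit vector $z^*$ such that, with $b=Az^*$, every polynomial method satisfies*

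$$\max_{A\in\mathcal K}\|z_k-z^*\|\ge1\qquad\text{for all }k .$$

*(c) No scheme, with any number of time scales, is tuning-free on $\mathcal C(R)\cup\mathcal D(R)$.*

Part (a) shows that $\mathcal D$ is harder than $\mathcal C$ without reference to any definition of a time scale. Part (c) shows that the larger class $\mathcal B$ cannot be reached without tuning.

## 5 Proof Sketch

We describe the lower bound for two equations and one time scale. A complex number is a real $2\times2$ matrix, and a scheme without transposes cannot conjugate it. We may therefore take $A=(a_{ij})\in\mathbb C^{2\times2}$. The characteristic polynomial of $L(A)$ then has coefficients that are polynomials in the $a_{ij}$. Convergence forces the eigenvalues of $L(A)$ into the right half-plane whenever the two pivots are there.

Now shrink both rows of $A$, the first more strongly than the second. To leading order, each eigenvalue of $L(A)$ becomes a constant times a monomial in the pivots. The couplings drop out because, for fixed pivots, they range over a whole complex vector space, on which a polynomial without zeros is constant. The only monomials that stay in a half-plane are $1$, $\Delta_j$ and $\Delta_j^{-1}$.

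The monomial $\Delta_2$ must occur, since $A^{-1}$ blows up as $\Delta_2\to0$. By our scaling, eigenvalues of this type are larger than those of type $\Delta_1$. Some coefficient of the characteristic polynomial therefore has a leading term containing $\Delta_2$ but no positive power of $\Delta_1$. This is impossible, because $\Delta_2=a_{22}-a_{21}a_{12}/a_{11}$ is not a polynomial.

With several levels, the characteristic polynomial of a level is multiplied by the determinant of the faster levels, which can supply the missing factor $a_{11}$. Thus a pivot can appear only after all the pivots below it in the elimination tree have appeared at strictly faster levels. Lemma 4 makes this precise.

With exactly $h$ levels, a top pivot first appears at the slowest level. That level then has arbitrarily small eigenvalues, which rules out a tuning-free $1/k$ rate.

## 6 Conclusion and Future Directions

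We determined the number of time scales needed by tuning-free linear black-box SA. The classical recursion, with levels assigned by the elimination tree, is optimal in this respect, and so is its Polyak–Ruppert average.

Two questions remain open. The first is how many queries per iteration a dimension-dependent algorithm needs in order to save a time scale. The second is quantitative: given lower bounds on the stability margins, how small can the ratio between the fastest and slowest rates of an algorithm be?

# Appendices

## A Notation

Let $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s>0\}$, and set

$$\Phi_{k,n}=(I-\Gamma_{k-1}L_{k-1})\cdots(I-\Gamma_nL_n),\qquad T_k=\sum_{t<k}\gamma^r_t .$$

The pivots of $L$ with respect to the levels are $S_1,\dots,S_r$. Define the block column

$$J_\ell=\begin{pmatrix}-L_{<\ell,<\ell}^{-1}L_{<\ell,\ell}\\ I\\ 0\end{pmatrix}.$$

Then $LJ_\ell$ vanishes at the levels before $\ell$ and equals $S_\ell$ at level $\ell$. With $\Pi_\ell$ the projection onto level $\ell$, put

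$$p_\ell(s,A)=\det\big(L_{\le\ell,\le\ell}(A)+s\Pi_\ell\big),\qquad\Lambda_\ell(A)=p_\ell(0,A),\qquad\Lambda_0=1 .$$

The leading coefficient of $p_\ell$ in $s$ is $\Lambda_{\ell-1}$. Wherever this coefficient is nonzero, $p_\ell=\Lambda_{\ell-1}\det(sI+S_\ell)$.

**Complex problems.** We identify $\mathbb C^d$ with $\mathbb R^{2d}$. This preserves sums, products, inverses, operator norms and positive stability. Running a scheme on the real form of a complex problem is therefore the same as running (2) over $\mathbb C$. The entries of $L(A)$ and $B(A)$ are then polynomials in the complex entries of $A$.

Let $\Omega$ be the set of $A\in\mathbb C^{m\times m}$ with pattern $G$ and all pivots in $\mathbb H$, and let $\Omega_R=\{A\in\Omega:\|A\|<R\}$. Both sets are nonempty and open in the space of matrices with pattern $G$. Multiplying row $j$ by $t>0$ multiplies $\Delta_j$ by $t$ and leaves the other pivots unchanged. For $e\in\mathbb Z^m$ we write $\Delta^e=\prod_j\Delta_j^{e_j}$.

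**Height of a polynomial.** Fix weights $\omega_1>\dots>\omega_m>0$ that are linearly independent over $\mathbb Q$. Each monomial in the entries $a_{ij}$, $(i,j)\in G$, has a vector $e\in\mathbb N^m$ of degrees in the rows. For a nonzero polynomial $f$, let $e(f)$ be the unique degree vector that minimizes $\omega\cdot e$ among its monomials. Define

$$\operatorname{ht}(f)=\max\{h(j):e(f)_j>0\}.$$

We use *Hurwitz's theorem* in the following form: a locally uniform limit of zero-free holomorphic functions on a ball in $\mathbb C^n$ is either zero-free or identically zero.

## B Proofs of the Main Results

### Proof of Theorem 1(a)

Suppose a scheme solves every noise-free problem with $A\in\Omega_R$. By Lemma 2, $L(A)$ is nested stable on $\Omega_R$ and

$$CL(A)^{-1}B(A)=A^{-1}.\tag{4}$$

Hence $p_\ell$ has no zero in $\mathbb H\times\Omega_R$, and no $\Lambda_\ell$ is the zero polynomial. Lemma 4 gives $\operatorname{ht}(\Lambda_\ell)\le\operatorname{ht}(\Lambda_{\ell-1})+1$, so $\operatorname{ht}(\Lambda_\ell)\le\ell$ for $0\le\ell\le r$.

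Fix $j_*$ with $h(j_*)=h$, and let $A^{(t)}$ be $A$ with row $j_*$ multiplied by $t$. If $A\in\Omega_R$, then $A^{(t)}\in\Omega_R$ for $0<t\le1$, while $A^{(0)}$ is singular.

If $\ell<h$, then $e(\Lambda_\ell)_{j_*}=0$, so some monomial of $\Lambda_\ell$ does not involve row $j_*$. Thus $A\mapsto\Lambda_\ell(A^{(0)})$ is a nonzero polynomial. Consequently,

$$\text{for each }\ell\le r\text{ with }\ell<h,\text{ there is }A\in\Omega_R\text{ with }\Lambda_\ell(A^{(0)})\ne0.\tag{5}$$

If $r<h$, apply (5) with $\ell=r$. Then $L(A^{(0)})$ is invertible, so the left side of (4), evaluated at $A^{(t)}$, stays bounded as $t\downarrow0$. The right side does not, which is a contradiction. ∎

### Proof of Theorem 1(b)

Now $r=h$, and (4) and (5) still hold.

*Case 1: $T_k/\log k$ is unbounded.* Take the real form of any $A\in\Omega_R$. Let $A(O_k)=A$, and let $b(O_k)=\varepsilon_k$ be i.i.d. uniform sign vectors, so that $z^*=0$. Starting from $w_1=0$,

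$$z_k=\sum_{n<k}Y_{k,n}\varepsilon_n,\qquad Y_{k,n}=C\Phi_{k,n+1}\Gamma_nB_n,\qquad\mathbb E\|z_k\|^2=\sum_{n<k}\|Y_{k,n}\|_F^2 .$$

By Lemma 1(a), $W_k=\sum_{n<k}\Phi_{k,n+1}\Gamma_nB_n$ converges to $L^{-1}B$.

Fix $\delta\in(0,1)$ and let $k'=\lceil(1-\delta)k\rceil$. The differences $T_k-T_{k'}$ are unbounded, since otherwise iterating $k\mapsto k'$ would give $T_k=\mathcal O(\log k)$. By Lemma 1(a), $\Phi_{k,k'}\to0$ along a subsequence. Along it,

$$\sum_{n=k'}^{k-1}Y_{k,n}=CW_k-C\Phi_{k,k'}W_{k'}\longrightarrow A^{-1}.$$

This sum has at most $\delta k$ terms. The Cauchy–Schwarz inequality gives $\limsup_k k\,\mathbb E\|z_k\|^2\ge\|A^{-1}\|_F^2/\delta$. Let $\delta\downarrow0$.

*Case 2: $T_k\le\beta\log k$ for some $\beta$ and all $k\ge2$.* Choose $A$ from (5) with $\ell=r-1$, and evaluate all matrices at $A^{(t)}$. Block inversion gives, for $t>0$,

$$L^{-1}=\operatorname{diag}\big(L_{<r,<r}^{-1},0\big)+J_rS_r^{-1}\big(-L_{r,<r}L_{<r,<r}^{-1},\ I\big).$$

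The matrices $L_{<r,<r}^{-1}$, $J_r$, $S_r$ and $B$ are continuous on $0\le t\le1$. By (4), $CJ_rS_r^{-1}$ is therefore unbounded as $t\downarrow0$.

Fix $\sigma>0$. Choose $\rho\in(0,\sigma)$ so that $S_r(A^{(0)})$ has no eigenvalue of modulus $\rho$. Let $\Theta_t$ be the spectral projection of $S_r(A^{(t)})$ for the eigenvalues in $|\lambda|<\rho$. The matrix

$$S_r^{-1}(I-\Theta_t)=\frac1{2\pi i}\oint_{|\lambda|=\rho}(S_r-\lambda I)^{-1}\frac{d\lambda}{\lambda}$$

stays bounded as $t\downarrow0$. Hence $CJ_rS_r^{-1}\Theta_t\neq0$ for some $t>0$.

For this $t$, the range of $S_r^{-1}\Theta_t$ lies in the subspace $E$ of Lemma 1(b) with $\ell=r$. That lemma gives, for a large $n$ and all $k\ge n$,

$$\|C\Phi_{k,n}\|\ge c\prod_{i=n}^{k-1}(1-\sigma\gamma_i^r)\ge c\,e^{-2\sigma T_k}\ge c\,k^{-2\sigma\beta}.$$

On the noise-free problem with matrix $A^{(t)}$ and $b=0$, some basis vector $w_n$ therefore gives $\limsup_k k^{2\sigma\beta}\|z_k\|>0$. Since $\sigma$ is arbitrary, we may take $\sigma<1/(4\beta)$. ∎

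### Proof of Theorem 1(c)

Both recursions satisfy Assumption 3 with $A^\circ=I$. Below, $c$ and $c'$ denote positive problem-dependent constants that may change from line to line.

*A Lyapunov matrix.* Order the blocks by level. By Lemma 3(a), $L=A$ is nested stable with respect to the levels. The matrix $U=[J_1,\dots,J_h]$ is unit upper block triangular, and $AU$ is lower block triangular with diagonal blocks $S_\ell$. Since the step sizes are separated,

$$
\begin{aligned}
U^{-1}\Gamma_kAU&=\Gamma_k^{1/2}\big(\Gamma_k^{-1/2}U^{-1}\Gamma_k^{1/2}\big)\big(\Gamma_k^{1/2}AU\,\Gamma_k^{-1/2}\big)\Gamma_k^{1/2}\\
&=\Gamma_k^{1/2}\big(\operatorname{diag}(S_\ell)+o(1)\big)\Gamma_k^{1/2}.
\end{aligned}
$$

Let $X_\ell\succ0$ solve $X_\ell S_\ell+S_\ell^\top X_\ell=I$, and put $H=U^{-\top}\operatorname{diag}(X_\ell)U^{-1}$. For large $k$,

$$H\Gamma_kA+A^\top\Gamma_kH\succeq\tfrac12U^{-\top}\Gamma_kU^{-1}\succeq c\,k^{-\xi_h}I.\tag{6}$$

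*The iterates.* The error $\hat z_k=z_k-z^*$ satisfies

$$\hat z_{k+1}=\hat z_k+\Gamma_k\big(-A\hat z_k+g(O_k,\hat z_k)\big),\qquad g(o,z)=\tilde b(o)-(A(o)-A)z.$$

The function $g(\cdot,z)$ has stationary mean zero. The Poisson equation $\hat g-P\hat g=g$ therefore has a solution that is affine in $z$. Set

$$V_k=\hat z_k^\top H\hat z_k+2\hat z_k^\top H\Gamma_k\,\hat g(O_k,\hat z_k).$$

We have $\|\hat z_{k+1}-\hat z_k\|\le c'k^{-\xi_1}(1+\|\hat z_k\|)$ and $\|\Gamma_{k+1}-\Gamma_k\|\le c'k^{-2\xi_1}$. Expanding and using $g+P\hat g=\hat g$ gives

$$\mathbb E[V_{k+1}\mid O_{\le k}]=V_k-2\hat z_k^\top H\Gamma_kA\hat z_k+\mathcal O\big(k^{-2\xi_1}(1+\|\hat z_k\|^2)\big).$$

For large $k$, we also have $|V_k-\hat z_k^\top H\hat z_k|\le\frac12\hat z_k^\top H\hat z_k+c'k^{-2\xi_1}$. Combining these bounds with (6) and $2\xi_1>\xi_h$ yields

$$\mathbb EV_{k+1}\le(1-c\,k^{-\xi_h})\,\mathbb EV_k+c'k^{-2\xi_1}.$$

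Since $\xi_h<1$, induction gives $\mathbb E\|\hat z_k\|^2=\mathcal O(k^{-\nu})$ with $\nu=2\xi_1-\xi_h\in(0,1)$. Thus (3) is tuning-free.

*The average.* If the recursion starts at time $n$, then

$$kA(\bar z_{k+1}-z^*)=\mathcal O(1)+\sum_{t=n}^k\tilde b(O_t)+\sum_{t=n}^k\Gamma_t^{-1}(\hat z_t-\hat z_{t+1})-\sum_{t=n}^k(A(O_t)-A)\hat z_t .$$

By geometric mixing, the first sum has second moment matrix $k\Sigma+\mathcal O(1)$. By summation by parts, the second has $L^2$ norm $\mathcal O(k^{\xi_h-\nu/2})$.

For the third, let $F-PF=A(\cdot)-A$ and write its general term as

$$\big[F(O_{t+1})-PF(O_t)\big]\hat z_t+\big[F(O_t)\hat z_t-F(O_{t+1})\hat z_{t+1}\big]+F(O_{t+1})(\hat z_{t+1}-\hat z_t).$$

The first part is a martingale difference and the second telescopes. The three parts sum to $\mathcal O(k^{(1-\nu)/2})$, $\mathcal O(1)$ and $\mathcal O(k^{1-\xi_1})$ in $L^2$, respectively.

Since $\xi_h\le2/3$, all these remainder exponents are at most $1-\xi_1<1/2$. The left side therefore has second moment $k\Sigma+\mathcal O(k^{3/2-\xi_1})$. Dividing by $k^2$ proves the claim. ∎

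### Proof of Theorem 2

**(a)** The extragradient method with step $1/R$ multiplies the error by $I-A/R+A^2/R^2$. We have $|1-\mu+\mu^2|^2=1-y^2+y^4$ at $\mu=iy$, and $|1-\mu+\mu^2|=|2\cos\phi-1|$ at $\mu=e^{i\phi}$. By the maximum principle, $|1-\mu+\mu^2|<1$ on $\mathbb H\cap\{|\mu|<1\}$. This proves geometric convergence on $\mathcal C(R)$.

For $\mathcal D(R)$, take a small $\epsilon>0$ and consider

$$A_\zeta=\epsilon\begin{pmatrix}1-\zeta&2\zeta\\1&0\end{pmatrix},\qquad z^*=\begin{pmatrix}0\\1\end{pmatrix},\qquad b=A_\zeta z^*.$$

The pivots are $\epsilon(1-\zeta)$ and $\epsilon\big(1-\frac{1+\zeta}{1-\zeta}\big)$. For $|\zeta|=1$ and $\zeta\ne1$, the fraction is purely imaginary, so $A_\zeta\in\mathcal D(R)$.

The second entry $f_k(\zeta)$ of $z^*-z_k$ is a polynomial of degree $\mathcal O(k)$. Since $b=0$ at $\zeta=0$, we have $f_k(0)=1$. Jensen's formula then gives $\int_{|\zeta|=1}\log|f_k|\,|d\zeta|\ge0$.

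Suppose convergence is geometric at every $\zeta\neq1$ on the circle. By Baire's theorem, the $f_k$ are uniformly bounded on some arc. The Bernstein–Walsh inequality states that a polynomial of degree $n$ bounded by $1$ on this arc is bounded by $M^n$ on the circle, where $M$ depends only on the arc. Hence $k^{-1}\log|f_k|$ is uniformly bounded above on the circle. The reverse Fatou lemma gives

$$\int_{|\zeta|=1}\limsup_k\,k^{-1}\log|f_k|\;|d\zeta|\ge0.$$

The integrand is negative for every $\zeta\ne1$, which is a contradiction.

**(b)** Let $\rho=2^{1/3}e^{i\pi/3}$, $a=3\rho-1$ and $a'=a-2-3\rho^2$. Define

$$\tilde A_\zeta=\begin{pmatrix}1&0&0\\a/2&1&0\\a'/2&0&1\end{pmatrix}\begin{pmatrix}1-\zeta&2\zeta&0\\1&0&0\\0&0&1\end{pmatrix}\begin{pmatrix}1&0&1\\0&1&0\\0&0&1\end{pmatrix}.$$

The first coordinate forms block 1 and the other two form block 2. The outer factors do not change the pivots, so $\tilde A_\zeta\in\mathcal D$ for $|\zeta|=1$, $\zeta\neq1$. At the remaining point,

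$$\tilde A_1=\begin{pmatrix}0&2&0\\1&a&1\\0&a'&1\end{pmatrix}$$

has characteristic polynomial $\lambda^3-(a+1)\lambda^2+(a-a'-2)\lambda+2=(\lambda-\rho)^3$. Thus $\tilde A_1\in\mathcal C$.

Append to block 1 a decoupled coordinate with diagonal entry $1$, so that the blocks have equal size. Then multiply the family by a small positive constant, keeping the notation $\tilde A_\zeta$. The set $\mathcal K=\{\tilde A_\zeta:|\zeta|=1\}$ is a compact subset of $\mathcal C(R)\cup\mathcal D(R)$.

The matrix $\tilde A_0$ is singular. Let $z^*$ be a unit vector in its kernel. The error $z^*-Q_k(\tilde A_\zeta)\tilde A_\zeta z^*$ is a polynomial in $\zeta$ that equals $z^*$ at $\zeta=0$. The maximum principle gives the claim.

**(c)** Suppose a scheme is tuning-free on $\mathcal C(R)\cup\mathcal D(R)$. By Lemma 2, $L(\tilde A_\zeta)$ is nested stable and $\tilde A_\zeta\,CL^{-1}B=I$ for $|\zeta|=1$.

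Assume that $S_1,\dots,S_{\ell-1}$ are positive stable on the closed unit disc. Then $S_\ell$ is holomorphic near that disc. By compactness, $\|e^{-tS_\ell}\|<1$ on the circle for some $t>0$. The maximum principle extends this bound to the disc, so $S_\ell$ is positive stable there.

By induction, $L(\tilde A_\zeta)$ is invertible on the disc. The identity $\tilde A_\zeta\,CL^{-1}B=I$ therefore extends to $\zeta=0$, contradicting the singularity of $\tilde A_0$. ∎

## C Lemmas

### C.1 Technical lemmas

**Lemma 1.** *Let $L_k\to L$ be complex matrices, and let the step sizes satisfy Assumption 2.*

*(a) Suppose $L$ is nested stable. Then $\|\Phi_{k,n}\|\le c\,e^{-\eta(T_k-T_n)}$ for some $c,\eta>0$ and all $k\ge n$. If $g_k\to g$, every solution of $w_{k+1}=w_k+\Gamma_k(g_k-L_kw_k)$ converges to $L^{-1}g$.*

*(b) Suppose $S_1,\dots,S_{\ell-1}$ are positive stable. Let $\sigma\in\mathbb R$, with $\sigma<0$ unless $\ell=r$. Let $E$ be the sum of the generalized eigenspaces of $S_\ell$ with $\operatorname{Re}\lambda<\sigma$. If a matrix $C'$ satisfies $C'J_\ell E\ne\{0\}$, then for every large $n$ there is $c>0$ such that*

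$$\|C'\Phi_{k,n}\|\ge c\prod_{i=n}^{k-1}(1-\sigma\gamma^\ell_i)\qquad\text{for all }k\ge n .$$

**Lemma 2.** *Let $\mathcal U$ be an open set of invertible matrices in the space of complex matrices with pattern $G$ and $d\times d$ blocks. Suppose a scheme solves every noise-free problem with $A\in\mathcal U$. Then $L(A)$ is nested stable and $CL(A)^{-1}B(A)=A^{-1}$ for all $A\in\mathcal U$.*

**Lemma 3.** *(a) A nested stable matrix with pattern $G$ remains nested stable when its blocks are grouped and ordered by height.*

*(b) Let the blocks be scalar and let $e\in\mathbb N^m$. If $\Delta^e$ agrees on $\Omega$ with a polynomial in the entries of $A$, then $e_i\ge e_j$ whenever $i\in K_j$.*

**Lemma 4.** *Let $p(s,A)=\sum_{n=0}^Nc_n(A)s^n$ be a polynomial with $c_0\not\equiv0$ and $c_N\not\equiv0$. If $p$ has no zero in $\mathbb H\times\Omega_R$, then $\operatorname{ht}(c_0)\le\operatorname{ht}(c_N)+1$.*

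### C.2 Proofs of technical lemmas

**Proof of Lemma 1.** In part (a), take $\ell=r$. Merge the levels after $\ell$, if there are any, into one group $*$ with coordinate inclusion $J_*$. For $\epsilon>0$, substitute $w=Uv$, where

$$U=\big[\epsilon^{\ell-1}J_1,\ \dots,\ \epsilon J_{\ell-1},\ J_\ell,\ \epsilon^\ell J_*\big].$$

This matrix is upper block triangular. If $U_0$ is its diagonal part, then $\Gamma_k^{-1}U^{-1}\Gamma_k\to U_0^{-1}$. The homogeneous recursion becomes

$$v_{k+1}=v_k-\Gamma_kM_kv_k,\qquad M_k\to M=U_0^{-1}LU .$$

In each block row $p\le\ell$, we have $M_{pp}=S_p$ and $M_{pq}=0$ for $p<q\le\ell$. All other blocks of these rows are $\mathcal O(\epsilon)$.

*(a)* By the Lyapunov equation, there are $\eta>0$ and norms on the levels such that, for small $\gamma>0$,

$$\|I-\gamma S_p\|\le1-3\eta\gamma.\tag{7}$$

Let $\|v\|=\max_p\|v^p\|$, and choose $\epsilon$ so that the off-diagonal part of $M$ has norm at most $\eta/2$. Centering $w_k$ at $L^{-1}g$ leaves a forcing term $\Gamma_k\tilde g_k$ in the recursion for $v_k$, with $\varepsilon_k=\|\tilde g_k\|\to0$. For large $k$,

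$$\|v^p_{k+1}\|\le(1-2\eta\gamma^p_k)\|v_k\|+\gamma^p_k\varepsilon_k\le\max\big\{(1-\eta\gamma^r_k)\|v_k\|,\ \varepsilon_k/\eta\big\}.$$

Both claims follow, the first by taking $\varepsilon_k=0$.

*(b)* Split $v^\ell=u+u'$, where $u\in E$ and $u'$ lies in the complementary spectral subspace. Choose $\eta>0$ and norms so that (7) holds for $p<\ell$ and, for small $\gamma>0$,

$$\|(I-\gamma S_\ell)u\|\ge\big(1-(\sigma-3\eta)\gamma\big)\|u\|,\qquad\|(I-\gamma S_\ell)u'\|\le\big(1-(\sigma-\eta)\gamma\big)\|u'\|.$$

Let $\varrho$ be the largest norm among the components of $v$ other than $u$. The off-diagonal blocks of $M$ in rows $p\le\ell$ do not act on $u$. We can thus fix $\epsilon$ so that they contribute at most $\eta\varrho/2$ to the drift of each of $u$, $u'$ and $v^p$, $p<\ell$.

Now fix $\delta\in(0,1]$ and suppose $\varrho_k\le\delta\|u_k\|$. For large $k$, the difference $M_k-M$ contributes at most $\eta\delta\|u_k\|/2$ to the same drifts. With $\theta_k=1-(\sigma-2\eta)\gamma^\ell_k$, we obtain

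$$
\begin{aligned}
\|u_{k+1}\|&\ge\theta_k\|u_k\|,&\qquad\|v^p_{k+1}\|&\le(1-2\eta\gamma^p_k)\,\delta\|u_k\|\quad(p<\ell),\\
\|u'_{k+1}\|&\le\theta_k\delta\|u_k\|,&\qquad\|v^*_{k+1}\|&\le\big(\delta+o(\gamma^\ell_k)\big)\|u_k\|.
\end{aligned}
$$

For large $k$, both bounds on the right are at most $\theta_k\delta\|u_k\|$. For the first, this holds because $\gamma^\ell_k=o(\gamma^p_k)$. For the second, it holds because $\sigma<0$ whenever the group $*$ is present. So the cone $\varrho\le\delta\|u\|$ is invariant from some time on.

Start at a large time $n$ with $u_n\in E$ and all other components zero. The linear map $u_n\mapsto u_k$ of $E$ satisfies $\|u_k\|\ge\pi_k\|u_n\|$, where $\pi_k=\prod_{i=n}^{k-1}(1-\sigma\gamma^\ell_i)>0$. It is therefore onto.

Fix a unit vector $\bar u\in E$ with $C'J_\ell\bar u\neq0$. For each $k$, choose $u_n$ so that $u_k=\bar u$. Then $\|u_n\|\le1/\pi_k$ and $C'w_k=C'J_\ell\bar u+\mathcal O(\delta)$, with an implied constant independent of $\delta$ and $k$. Taking $\delta$ small at the outset proves the bound. ∎

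**Proof of Lemma 2.** Suppose $S_1,\dots,S_{\ell-1}$ are positive stable throughout $\mathcal U$. If $S_\ell(A)$ had an eigenvalue with negative real part, Lemma 1(b) with $C'=I$ and $\sigma<0$ close to zero would give unbounded memory for $b=0$. Hence $p_\ell$ has no zero in $\mathbb H\times\mathcal U$.

Suppose next that $S_\ell(A')$ has an eigenvalue $iy$ for some $A'\in\mathcal U$ and real $y$. On a ball around $A'$, the function $p_\ell(-iy,\cdot)$ is the limit of the zero-free functions $p_\ell(t-iy,\cdot)$ as $t\downarrow0$. It vanishes at $A'$, so by Hurwitz's theorem it is the zero polynomial. But it is nonzero at $A^\circ\otimes I_d$ by Assumption 3.

Thus $S_\ell$ is positive stable on $\mathcal U$, and nested stability follows by induction. By Lemma 1(a), $z_k\to CL^{-1}Bb$ for every $b$. This limit must equal $A^{-1}b$. ∎

**Proof of Lemma 3.** Call a vertex set $I$ *closed* if $K_j\subseteq I$ for all $j\in I$. If $i\in K_j$, then $K_i\subseteq K_j\cap\{1,\dots,i\}$. Hence $K_j\setminus\{j\}$ and $I_\ell=\{j:h(j)\le\ell\}$ are closed.

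Every strongly connected component of a closed set $I$ equals $K_j$, where $j$ is its largest vertex. Indeed, it lies in $K_j$ by the definition of $K_j$, and it contains $K_j$ because $K_j\subseteq I$.

Write $A[I]$ for the principal submatrix on $I$, and $\Pi_{(j)}$ for the projection onto block $j$. A determinant factors over the strongly connected components of its pattern. Apply this to

$$\det\big(A[\{1,\dots,j\}]+s\Pi_{(j)}\big)=\det A[\{1,\dots,j-1\}]\,\det(sI+\Delta_j)$$

and cancel the components other than $K_j$. The result is

$$\det\big(A[K_j]+s\Pi_{(j)}\big)=\det A[K_j\setminus\{j\}]\,\det(sI+\Delta_j).\tag{8}$$

*(a)* Each vertex of height $\ell$ is the largest vertex of its component in $I_\ell$. Factoring over these components and using (8),

$$\det\Big(A[I_\ell]+s\sum_{h(j)=\ell}\Pi_{(j)}\Big)=\det A[I_{\ell-1}]\prod_{h(j)=\ell}\det(sI+\Delta_j).$$

By induction, $A[I_{\ell-1}]$ is invertible. The $\ell$-th pivot of the regrouped matrix therefore has exactly the eigenvalues of the $\Delta_j$ with $h(j)=\ell$.

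*(b)* The polynomial $D_j=\det A[K_j]$ is irreducible. This fact goes back to Frobenius, and we recall the argument. Suppose $D_j=fg$. Since $D_j$ is linear in each row and column, each row and each column occurs in exactly one factor. The variable $a_{ii}$ occurs in $D_j$, so row $i$ and column $i$ belong to the same factor. Every edge $(i,i')$ of $K_j$ lies on a cycle in $K_j$, so $a_{ii'}$ also occurs, and $i,i'$ belong to the same factor. By connectivity, one factor is constant.

The $D_j$ involve different sets of rows, so they are pairwise coprime. By (8), $\Delta_j=D_j/\prod_cD_c$, where $K_c$ ranges over the components of $K_j\setminus\{j\}$. For each such $c$, the exponent of $D_c$ in $\Delta^e$ is at most $e_c-e_j$. This exponent is nonnegative because $\Delta^e$ is a polynomial, so $e_c\ge e_j$. Repeating the argument inside each $K_c$ proves the claim. ∎

**Proof of Lemma 4.** Write $e^n=e(c_n)$ for the nonzero coefficients. Consider the lower convex hull of the points $(n,\omega\cdot e^n)$ in the plane. Each edge corresponds to a value $\theta\in\mathbb R$ for which $\theta n+\omega\cdot e^n$ attains its minimum $\mu$ at two or more indices. Fix an edge, let $\mathcal N$ be its set of indices, and let $n_0<n_1$ be the extreme ones.

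*Step 1: passing to the edge.* The limit

$$q(s,A)=\lim_{\epsilon\downarrow0}\ \epsilon^{-\mu}\,p\big(\epsilon^\theta s,\ \operatorname{diag}(\epsilon^{\omega_1},\dots,\epsilon^{\omega_m})A\big)=\sum_{n\in\mathcal N}q_n(A)s^n$$

is locally uniform. Here $q_n\not\equiv0$ is the part of $c_n$ with row degrees $e^n$. For small $\epsilon$, the scaling maps any given bounded subset of $\mathbb H\times\Omega$ into $\mathbb H\times\Omega_R$. By Hurwitz's theorem, $q$ has no zero in $\mathbb H\times\Omega$, where there is no longer a norm constraint.

*Step 2: removing the couplings.* Fix $s\in\mathbb H$ and pivots $\Delta\in\mathbb H^m$. For arbitrary complex values of the off-diagonal entries allowed by $G$, exactly one matrix in $\Omega$ has these pivots. Its diagonal is given recursively by

$$a_{jj}=\Delta_j+\frac{A_{j,<j}\operatorname{adj}(A_{<j,<j})\,A_{<j,j}}{\Delta_1\cdots\Delta_{j-1}},$$

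and so is polynomial in the off-diagonal entries. Thus $q$ becomes a polynomial in those entries with no zeros, and must be constant in them. Setting them to zero gives $q(s,A)=q(s,\operatorname{diag}\Delta)$.

Comparing coefficients of $s^n$ gives $q_n(A)=\kappa_n\Delta^{e^n}$ on $\Omega$, with constants $\kappa_n\neq0$. By Lemma 3(b),

$$e^n_i\ge e^n_j\qquad\text{for all }n\in\mathcal N,\text{ all }j\text{ and all }i\in K_j.\tag{9}$$

*Step 3: the direction of the edge.* For $n\in\mathcal N$, the integer vector

$$(n_1-n_0)(e^n-e^{n_0})-(n-n_0)(e^{n_1}-e^{n_0})$$

is orthogonal to $\omega$, so it is zero. The points $(n,e^n)$, $n\in\mathcal N$, therefore lie on a line. Let $(a,-u)$, with $a\ge1$, be its primitive integer direction. Then

$$q=s^{n_0}\Delta^{e^{n_0}}\,g\big(s^a\Delta^{-u}\big),$$

where $g$ is a nonconstant polynomial with $g(0)\ne0$. In particular, $g$ has a nonzero root.

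On $\mathbb H^{m+1}$, the monomial $s^a\Delta^{-u}$ takes every positive modulus together with every argument of absolute value less than $(a+\|u\|_1)\pi/2$. If $a+\|u\|_1\ge3$, it takes every nonzero value, and $q$ would have a zero. Hence $a+\|u\|_1\le2$. Since the direction is primitive,

$$a=1,\qquad u\in\{0,\pm\mathbf 1_1,\dots,\pm\mathbf 1_m\},\qquad\theta=\omega\cdot u,$$

where $\mathbf 1_j$ is the $j$-th unit vector. Moving along the edge from $n_1$ to $n_0$ adds $(n_1-n_0)u$ to the degree vector.

*Step 4: the order of the edges.* Traverse the hull from $n=N$ to $n=0$. By convexity, $\theta$ strictly increases from edge to edge. Since $\omega_i>\omega_j$ for $i<j$, an edge with $u=\mathbf 1_j$ precedes any edge with $u=\mathbf 1_i$, $i<j$.

Suppose $e^0_j>0$. If $e^N_j>0$, then $h(j)\le\operatorname{ht}(c_N)$. Otherwise the traversal contains an edge with $u=\mathbf 1_j$. At the end of this edge, coordinate $j$ is positive, so by (9) every coordinate $i\in K_j\setminus\{j\}$ is positive too. These indices satisfy $i<j$, so no edge has yet increased them. Hence $e^N_i>0$, and $h(i)\le\operatorname{ht}(c_N)$.

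By Definition 2, $h(j)\le\operatorname{ht}(c_N)+1$. Taking the maximum over all $j$ with $e^0_j>0$ completes the proof. ∎
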